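\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Poly}{\mathcal{P}}

\title{The Power and Limits of Accumulating Priority:\\ Asymptotically Attainable Waiting Time KPIs in the\\ M/G/$c$ Queue with Common Light-Tailed Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which waiting time key performance indicators (KPIs) can be met by non-preemptive, work-conserving disciplines in a multiclass M/G/$c$ queue with a common light-tailed service distribution. The regime is that of large deviations: the targets and the logarithms of the permitted failure probabilities grow in proportion, and the discipline may be tuned to them. For any number of classes, explicit linear inequalities characterize the KPIs attainable by disciplines that observe only the oldest customer of each class. Piecewise linear accumulating priority queues (APQs) attain all of these. For two classes with one KPI each, we also determine the region attainable by arbitrary non-anticipating disciplines. It is strictly larger, so for some KPIs no choice of accumulation functions is optimal. An optimal rule awards credit for position in the queue as well as for age. Finally, for any number of classes and servers and any stable load, KPIs attainable by some discipline are attained by an APQ once the targets are multiplied by $6.5$. For exponential service, the best such factor lies between $1.21$ and $1.3$.
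\end{abstract}

\section{Introduction}\label{sec:intro}

In an \emph{accumulating priority queue} (APQ), the credit held by a waiting customer is a function of their class and their age, and a free server takes the customer with the most credit. The linear version is due to \citet{kleinrock64}. Its waiting time distributions were found by \citet{stanford14}, and later work treats several servers \citep{sharif14}, nonlinear accumulation \citep{li17}, and an initial delay for the lower class \citep{mojalal20}.

This literature is motivated by the \emph{key performance indicators} (KPIs) used in health care. A KPI gives a class a waiting time target and limits the fraction of its customers who may miss it. Both numbers vary with the class. \citet{bilodeau20} compute the high-priority mean wait in the delayed APQ from the conservation law of \citet{kleinrock65}. They chart numerically the arrival rates at which two-class KPIs can be met, and they find no benefit from the delay in their examples. Their search covers a two-parameter family of rules, and it leaves two larger questions open. Which KPIs can be met with \emph{some} accumulation functions? And if every APQ fails, could a discipline of another kind succeed?

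For mean waiting times, such questions are answered by the achievable regions of \citet{coffman80} and \citet{federgruen88}. For tails, the closest result we know is that of \citet{stolyar01}. They prove, for one server and very general inputs, that the linear APQ (largest weighted delay first) maximizes the smallest weighted decay rate of the waiting times. There the discipline is held fixed while the threshold grows. A KPI, however, names its threshold in advance, and the discipline may use it. We will see that this can shorten the feasible targets by an arbitrarily large factor. Other optimality results concern heavy traffic \citep{vanmieghem03} or particular holding cost problems within the family of index policies \citep{gurushankar26}.

This paper addresses both questions at any fixed stable load, for the M/G/$c$ queue with a common light-tailed service distribution. We work on the large deviations scale, so failure probabilities are compared through their exponents. There are three main results.
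\begin{enumerate}
\item For any number of classes and KPIs, a conservation law for tail exponents is necessary and sufficient for attainability by an APQ (Theorem~\ref{thm:apq}). No rule that watches only the oldest customer of each class does better.
\item For two classes with one KPI each, four linear inequalities describe what is attainable by \emph{any} non-preemptive, work-conserving, non-anticipating discipline, and one explicit rule attains the whole region (Theorem~\ref{thm:two}). Whenever the two exponents differ, this rule meets some targets that no APQ can meet (Corollary~\ref{cor:strict}).
\item For any number of classes, the loss from using an APQ is at most a factor of $6.5$ in the targets. For exponential service, the worst-case factor is between $1.21$ and $1.3$ (Theorem~\ref{thm:factor}).
\end{enumerate}

The common idea is that a KPI excuses failure on sufficiently unlikely histories. As congestion builds, the classes are excused one after another, and the discipline must keep enough in reserve for those that remain. This parallels mixed-criticality scheduling of real-time tasks \citep{vestal07,deniz09}, with the improbability of the history in the role of the criticality level.

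Section~\ref{sec:notation} sets up the model. Section~\ref{sec:apq} treats APQs, Section~\ref{sec:all} treats arbitrary disciplines, and Section~\ref{sec:compare} compares the two. Section~\ref{sec:conclusions} lists what remains open. The proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:notation}

There are $c$ servers and $K$ classes, which arrive in independent Poisson streams of rates $\lambda_k>0$. For a set $J$ of classes let $\lambda_J=\sum_{k\in J}\lambda_k$, and let $\lambda$ be the total rate. Service times are independent copies of a variable $S>0$, whatever the class. We choose the time unit so that $\EE S=c$. The occupancy is then $\lambda$, and we assume $\lambda<1$. Let $M(\theta)=\EE e^{\theta S/c}$. Throughout, service is \emph{light-tailed} in the sense that $\{\theta:M(\theta)<\infty\}$ is open. This covers deterministic, bounded, gamma and phase-type service.

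Let $\psi:[0,\infty)\to[0,\infty)$ be the inverse of $\log M$. It is smooth, strictly increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$. For $\ell\in(0,1)$, define $\eta(\ell)>0$, $\theta(\ell)$ and $f(\ell)$ by
\begin{equation}\label{eq:roots}
\theta(\ell)=\psi(\eta(\ell))=\ell\,(e^{\eta(\ell)}-1),\qquad f(\ell)=\frac{\ell}{\theta(\ell)}=\frac1{e^{\eta(\ell)}-1},
\end{equation}
and put $f(0)=0$. Thus $\theta(\ell)$ is the usual Cram\'er root of a first-come-first-serve (FCFS) queue with arrival rate $\ell$. For exponential service,
\[
\psi(\zeta)=1-e^{-\zeta},\qquad \eta(\ell)=\log(1/\ell),\qquad \theta(\ell)=1-\ell,\qquad f(\ell)=\ell/(1-\ell).
\]

A \emph{discipline} is non-preemptive and never idles a server while someone waits. It may use the whole history of the current busy period and independent randomization, but not future arrivals or service times. It need not respect arrival order within a class, so it may pass over customers who are already late. We give the $i$th service time $S_i$ to the $i$th customer to start service. The start times $t_1<t_2<\cdots$ and the busy periods are then the same for all disciplines. Let $N$ be the number of customers in a busy period, and let $\W_k$ be the stationary class-$k$ waiting time. By regeneration,
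\begin{equation}\label{eq:cycle}
\PP(\W_k>w)=\frac{\EE[\text{number of class-$k$ waits exceeding $w$ in a busy period}]}{(\lambda_k/\lambda)\,\EE N}.
\end{equation}

\begin{lemma}\label{lem:basic}
\textup{(i)} The functions $\eta$ and $\theta$ are well defined and strictly decreasing. For $\zeta>0$, we have $\psi(\zeta)\le\ell(e^\zeta-1)$ if and only if $\zeta\ge\eta(\ell)$.
\textup{(ii)} The function $f$ is increasing and convex on $[0,1)$.
\textup{(iii)} The ratio $\log(1/\ell)/\theta(\ell)$ is nonincreasing in $\ell$.
\textup{(iv)} $\EE e^{\epsilon N}<\infty$ for some $\epsilon>0$.
\end{lemma}

A discipline is \emph{age-based} if it always takes the oldest customer of some class, and its only information about the waiting customers is the age of the oldest in each class, at present and past service starts. This includes FCFS, static priorities, the delayed APQ, and APQs with arbitrary nondecreasing accumulation functions (ties being broken by class and then by age).

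A \emph{KPI} is a triple $(k,w,\delta)$ with target $w>0$ and exponent $\delta>0$. It stands for the requirement $\PP(\W_k>w)\le e^{-\delta}$. A finite list of KPIs is \emph{attainable} if there are disciplines $\pi_n$ such that, for every triple in the list,
\[
\PP_{\pi_n}(\W_k>nw)\le e^{-n\delta+o(n)}\qquad\text{as }n\to\infty.
\]
A class may have several KPIs. A \emph{selection} picks at most one KPI $(k,w_k,\delta_k)$ for each class, and sets $w_k=\delta_k=0$ for the other classes. Given a selection, let
\[
J(u)=\{k:\delta_k>u\}.
\]
These are the classes not yet excused on a history of probability $e^{-nu}$.

\section{KPIs attainable by accumulating priority}\label{sec:apq}

It is convenient to describe an APQ by the time $a_k(u)$ that a class-$k$ customer needs to earn $u$ credits. Define
\[
\Poly=\Big\{y\in\mathbb{R}^K:\ \sum_{k\in J}\lambda_ky_k\ge f(\lambda_J)\text{ for all }J\Big\}.
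\]
We call an APQ \emph{admissible} if $a_k(u)=\int_0^uy_k(v)\,dv$ for a step function $y$ with values in $\Poly$. Its accumulation functions are strictly increasing and piecewise linear.

\begin{theorem}[Conservation Law for Tail Exponents]\label{thm:apq}
For a finite list of KPIs, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The list is attainable by age-based disciplines.
\item[\textup{(b)}] Every selection satisfies
\begin{equation}\label{eq:law}
\sum_k\lambda_kw_k\ \ge\ \int_0^\infty f(\lambda_{J(u)})\,du .
\end{equation}
\item[\textup{(c)}] Some admissible APQ has $a_k(\delta)\le w$ for every $(k,w,\delta)$ in the list.
\end{enumerate}
Moreover, there is a constant $C$, depending only on $c$, the arrival rates and the service distribution, such that every admissible APQ satisfies
\begin{equation}\label{eq:apqbound}
\PP(\W_k>a_k(u))\le C(1+u)^Ce^{-u}\qquad\text{for all $k$ and all $u\ge0$.}
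\end{equation}
Hence under \textup{(c)} the list is attained by the APQs with functions $u\mapsto na_k(u/n)$.
\end{theorem}

In (c), the steps of $y$ can be placed at the exponents in the list, so the APQ is found by a linear program. As an example, take exponential service and one KPI per class, with $\delta_1\ge\dots\ge\delta_K$ and $\delta_{K+1}=0$. The condition is
\[
\sum_{k=1}^K\lambda_kw_k\ \ge\ \sum_{j=1}^K(\delta_j-\delta_{j+1})\,\frac{\lambda_1+\dots+\lambda_j}{1-\lambda_1-\dots-\lambda_j},
\]
together with its analogue for each subset of the classes. In this case the inequalities defining $\Poly$ are those of \citet{coffman80} for mean sojourn times in the preemptive M/M/1 queue. Here they constrain the rate at which quantiles grow with the exponent, and a different point of $\Poly$ may be used at each depth in the tail.

\section{KPIs attainable by arbitrary disciplines}\label{sec:all}

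\subsection{A necessary condition}

An age-based rule does not notice a burst of arrivals until the burst reaches the head of its class. Other disciplines see it at once, so \eqref{eq:law} need not hold for them. To state what does hold, define for $x\in[0,\infty)^K$
\[
H(x,J)=\sup\Big\{\frac1\zeta:\ \zeta>0,\ \ \psi(\zeta)\le\sum_{k\in J}\min\{\lambda_k(e^\zeta-1),\ \zeta x_k\}\Big\},
\]
where the supremum of the empty set is $0$.

\begin{theorem}[Bound for All Disciplines]\label{thm:all}
If a finite list of KPIs is attainable, then for every selection and every $x\in[0,\infty)^K$,
\begin{equation}\label{eq:all}
\sum_kx_kw_k\ \ge\ \int_0^\infty H(x,J(u))\,du .
\end{equation}
\end{theorem}

\subsection{An optimal discipline for two classes}

Let $K=2$ with one KPI per class, and label the classes so that $\delta_1\ge\delta_2$. The targets may be in either order. Write
\[
\eta=\eta(\lambda),\qquad \eta_k=\eta(\lambda_k),\qquad \theta_k=\theta(\lambda_k),\qquad \kappa_k=\lambda_k(e^\eta-1),
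\]
and let $\zeta_*=\inf\{\zeta>0:\psi(\zeta)/\zeta\le\kappa_1/\eta\}$. Since $\eta_1>\eta$ and $(e^\zeta-1)/\zeta$ is increasing,
\begin{equation}\label{eq:order}
\theta_1/\eta_1>\kappa_1/\eta,\qquad\text{and hence}\qquad \zeta_*\in(\eta_1,\infty].
\end{equation}

\medskip\noindent
\textbf{The position rule.} A class-1 customer of age $a$, with $q$ class-1 customers waiting ahead of them, holds the credit
\[
\kappa_1a+\eta q .
\]
A class-2 customer of age $a$ holds the credit $(\delta_2-\kappa_2w_2)^+\min\{a/w_2,1\}$. A free server takes the \emph{oldest} customer of the class in which the largest credit is held. Ties go to class 1. At scale $n$, the pair $(w_2,\delta_2)$ is replaced by $(nw_2,n\delta_2)$.
\medskip

A customer at the back of a long class-1 line can therefore win service for the customer at its front.

\begin{theorem}[Two-Class Attainable Region]\label{thm:two}
The KPIs $(1,w_1,\delta_1)$ and $(2,w_2,\delta_2)$, with $\delta_1\ge\delta_2$, are attainable if and only if
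\begin{align}
\delta_1\le\theta_1w_1,\qquad \delta_2&\le\theta_2w_2,\label{eq:single}\\
\frac{\delta_2}{\eta}+\frac{\delta_1-\delta_2}{\eta_1}&\le\frac{\theta_1w_1}{\eta_1}+\frac{\kappa_2w_2}{\eta},\label{eq:burst}\\
\frac{\delta_2}{\eta}+\frac{\delta_1-\delta_2}{\zeta_*}&\le\frac{\kappa_1w_1}{\eta}+\frac{\kappa_2w_2}{\eta}.\label{eq:slow}
\end{align}
When these hold, the position rule attains the KPIs.
\end{theorem}

The last two inequalities correspond to two dangers for class 1 after class 2 has been excused. In \eqref{eq:burst}, continued congestion makes a later class-1 arrival miss the target. In \eqref{eq:slow}, slow service does the same to a customer who is already waiting.

\begin{corollary}[APQs Are Not Optimal]\label{cor:strict}
In every two-class system, and for all exponents $\delta_1>\delta_2>0$, there are targets that the position rule attains and that are not attainable by age-based disciplines.
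\end{corollary}

\section{Comparing disciplines for health care KPIs}\label{sec:compare}

An APQ is easy to explain and to operate, so it matters how large the loss in Corollary~\ref{cor:strict} can be. The next bound does not depend on the load, the exponents, or the numbers of classes and servers.

\begin{theorem}[Price of Accumulating Priority]\label{thm:factor}
Suppose a finite list of KPIs is attainable. After every target is multiplied by $\gamma$, the list is attained by admissible APQs, where
\begin{enumerate}
\item[\textup{(a)}] $\gamma=1$ if all the exponents are equal;
\item[\textup{(b)}] $\gamma=1.3$ if service is exponential or a light-tailed mixture of exponentials;
\item[\textup{(c)}] $\gamma=6.5$ for every light-tailed service distribution.
\end{enumerate}
In \textup{(b)}, $1.3$ cannot be replaced by $1.21$, even for two classes and exponential service.
\end{theorem}

No such bound holds for linear APQs, or for a delayed APQ whose parameters stay fixed as $n$ grows. The first assertion below is the optimality theorem of \citet{stolyar01}, made explicit for the present model.

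\begin{corollary}[Untuned Disciplines]\label{cor:fixed}
With one KPI per class, the list is attained by a discipline that does not depend on $n$ if and only if $(w_k/\delta_k)_k\in\Poly$. In that case a linear APQ attains it. Even with two classes and exponential service, such disciplines can require targets that exceed those attained by admissible APQs by an arbitrarily large factor.
\end{corollary}

On this scale, then, a fixed delay gains nothing over the linear APQ, which is in keeping with the examples of \citet{bilodeau20}. Bending the accumulation functions at ages comparable to the targets can gain an unbounded factor. Everything beyond that gains only a bounded one.

\section{Conclusions}\label{sec:conclusions}

For the M/G/$c$ queue with common light-tailed service, we have characterized the KPIs that APQs attain on the large deviations scale, and shown that they are within a constant factor of what any discipline attains. For two classes with one KPI each, we have found the unrestricted region and a simple rule that attains it.

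These are statements about exponents. They do not decide whether a particular standard, such as 85\% within an hour, is met in a particular system. The exact unrestricted region for three or more classes remains open, and we do not claim that \eqref{eq:all} is sufficient there. The sharp constants in Theorem~\ref{thm:factor} and the case of class-dependent service are also open.

\begin{thebibliography}{99}\small
\bibitem[Bach(2019)]{bach19} F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175, 2019.
\bibitem[Bilodeau and Stanford(2020)]{bilodeau20} B.~Bilodeau and D.~A. Stanford. High-priority expected waiting times in the delayed accumulating priority queue with applications to health care KPIs. arXiv:2001.06054, 2020.
\bibitem[Coffman and Mitrani(1980)]{coffman80} E.~G. Coffman and I.~Mitrani. A characterization of waiting time performance realizable by single-server queues. \emph{Operations Research}, 28, 1980.
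\bibitem[de~Niz et~al.(2009)]{deniz09} D.~de~Niz, K.~Lakshmanan, and R.~Rajkumar. On the scheduling of mixed-criticality real-time task sets. In \emph{IEEE Real-Time Systems Symposium}, 2009.
\bibitem[Edmonds(1970)]{edmonds70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem[Federgruen and Groenevelt(1988)]{federgruen88} A.~Federgruen and H.~Groenevelt. M/G/c queueing systems with multiple customer classes: characterization and control of achievable performance under nonpreemptive priority rules. \emph{Management Science}, 34, 1988.
\bibitem[Gurushankar et~al.(2026)]{gurushankar26} K.~Gurushankar, Z.~Li, M.~Harchol-Balter, and A.~Scheller-Wolf. LookAhead: the optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960, 2026.
\bibitem[Kingman(1964)]{kingman64} J.~F.~C. Kingman. A martingale inequality in the theory of queues. \emph{Proceedings of the Cambridge Philosophical Society}, 60, 1964.
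\bibitem[Kleinrock(1964)]{kleinrock64} L.~Kleinrock. A delay dependent queue discipline. \emph{Naval Research Logistics Quarterly}, 11, 1964.
\bibitem[Kleinrock(1965)]{kleinrock65} L.~Kleinrock. A conservation law for a wide class of queueing disciplines. \emph{Naval Research Logistics Quarterly}, 12, 1965.
\bibitem[Li et~al.(2017)]{li17} N.~Li, D.~A. Stanford, P.~Taylor, and I.~Ziedins. Nonlinear accumulating priority queues with equivalent linear proxies. \emph{Operations Research}, 65, 2017.
\bibitem[Li et~al.(2025)]{li25} Z.~Li, K.~Gurushankar, M.~Harchol-Balter, and A.~Scheller-Wolf. Improving upon the generalized $c\mu$ rule: a Whittle approach. arXiv:2504.10622, 2025.
\bibitem[Meyn and Tweedie(2009)]{meyn09} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.
\bibitem[Mojalal et~al.(2020)]{mojalal20} M.~Mojalal, D.~A. Stanford, and R.~J. Caron. The lower-class waiting time distribution in the delayed accumulating priority queue. \emph{INFOR}, 58, 2020.
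\bibitem[Sharif et~al.(2014)]{sharif14} A.~B. Sharif, D.~A. Stanford, P.~Taylor, and I.~Ziedins. A multi-class multi-server accumulating priority queue with application to health care. \emph{Operations Research for Health Care}, 3, 2014.
\bibitem[Stanford et~al.(2014)]{stanford14} D.~A. Stanford, P.~Taylor, and I.~Ziedins. Waiting time distributions in the accumulating priority queue. \emph{Queueing Systems}, 77, 2014.
\bibitem[Stolyar and Ramanan(2001)]{stolyar01} A.~L. Stolyar and K.~Ramanan. Largest weighted delay first scheduling: large deviations and optimality. \emph{Annals of Applied Probability}, 11, 2001.
\bibitem[Van~Mieghem(2003)]{vanmieghem03} J.~A. Van~Mieghem. Due-date scheduling: asymptotic optimality of generalized longest queue and generalized largest delay rules. \emph{Operations Research}, 51, 2003.
\bibitem[Vestal(2007)]{vestal07} S.~Vestal. Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance. In \emph{IEEE Real-Time Systems Symposium}, 2007.
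\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:notation} and auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) The ratio $\psi(\zeta)/(e^\zeta-1)$ decreases strictly from $1$ to $0$.

(ii) By (i), $f$ increases from $0$ to $\infty$. Its inverse is $v\mapsto v\,\psi(\log(1+1/v))$. This is the perspective of the concave function $r\mapsto\psi(\log(1+r))$, so it is concave.

(iii) By \eqref{eq:roots}, $1/\ell=(M(\theta)-1)/\theta=\int_0^\infty e^{\theta s}\,\PP(S/c>s)\,ds$ at $\theta=\theta(\ell)$. The integral is a moment generating function. Its logarithm is convex and vanishes at $0$, so its logarithm divided by $\theta$ is nondecreasing in $\theta$.

(iv) Use FCFS. Let $v$ be the vector of server workloads found by an arrival, and let $V(v)=\sum_{i\le c}e^{\epsilon v_i}$. The new service time is added to the smallest coordinate, so at the next arrival
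\[
\EE[V(v')\mid v]\le c+\frac{\lambda}{\lambda+\epsilon}\Big(1+\frac{\EE e^{\epsilon S}-1}{c}\Big)V(v).
\]
Since $\lambda<1$, the coefficient of $V(v)$ is below $1$ for small $\epsilon$. From each sublevel set of $V$, the state $0$ is reached in one step with probability bounded away from zero. These two properties imply that the return time $N$ to $0$ has an exponential moment \citep[Chapter~15]{meyn09}.
\end{proof}

\subsection{Upper bounds from certificates}

A \emph{congestion period} is the closure of a maximal interval during which someone is waiting. All servers are busy throughout it. For an interval $I=[s,t)$ in such a period, let $N_k(I)$ count class-$k$ arrivals and let $D(I)$ count service starts. The \emph{class-$k$ score} and the \emph{service score} of $I$ at \emph{tilt} $\zeta>0$ are, respectively,
\[
\zeta N_k(I)-\lambda_k(e^\zeta-1)|I|\qquad\text{and}\qquad\psi(\zeta)|I|-\zeta D(I).
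\]
Fix a finite set of tilts and let $\nu=K(K+1)$. A \emph{certificate} is a sum of at most $\nu$ scores with these tilts, in which the service intervals are disjoint and, for each $k$, the class-$k$ intervals are disjoint. Let $\Gamma$ be the supremum of the certificates in a busy period. The next lemma is an exponential bound in the manner of \citet{kingman64}.

\begin{lemma}\label{lem:cert}
There is a constant $C$, depending only on the system and the set of tilts, such that $\EE[N\mathbf 1\{\Gamma\ge u\}]\le C(1+u)^Ce^{-u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Number arrivals and services from the start of the busy period. Write the gaps between successive class-$k$ arrivals as $E_{kj}/\lambda_k$, with $E_{kj}$ standard exponential. Let $\bar\zeta$ be the largest tilt.

A class-$k$ score is at most $\zeta+\sum_j(\zeta-(e^\zeta-1)E_{kj})$, where the sum runs over the consecutive gaps lying inside $I$. The exponential of each summand has mean one.

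Call a service \emph{exceptional} if it is in progress at an endpoint of one of the service intervals of the certificate. There are at most $2c\nu$ such services. Any other service that overlaps a service interval $I$ lies inside it. Since $c|I|$ is the work done during $I$, the score of $I$ is at most $\sum_j(\psi(\zeta)S_j/c-\zeta)$, summed over the non-exceptional services started in $I$, plus $\psi(\bar\zeta)/c$ times the exceptional work done in $I$. Again the exponential of each summand has mean one. By disjointness, an exceptional service contributes at most $\psi(\bar\zeta)S_j/c$ in total, and the exponential of this has mean $e^{\bar\zeta}$.

Thus every certificate is at most $\nu\bar\zeta+Y$, where $Y$ is a sum in which each $E_{kj}$ and each $S_j$ appears at most once. The form of $Y$ is specified by a bounded number of tilts, classes and indices: the ends of the index ranges, and the exceptional indices. For each fixed specification, independence gives $\EE e^Y\le e^{2c\nu\bar\zeta}$. On $\{N\le p\}$ only $C'p^{C'}$ specifications can occur. Markov's inequality and a union bound give
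\[
\EE[N\mathbf 1\{\Gamma\ge u\}]\le C''p^{C'+1}e^{-u}+\EE[N\mathbf 1\{N>p\}].
\]
By Lemma~\ref{lem:basic}(iv), it suffices to take $p$ to be a large multiple of $1+u$.
\end{proof}

In view of \eqref{eq:cycle}, we can now prove $\PP(\W_k>w)\le C(1+\delta)^Ce^{-\delta}$ by showing that any class-$k$ wait exceeding $w$ produces a certificate of value at least $\delta$ minus a constant.

One certificate will be used repeatedly. Suppose each class is served in arrival order. Let $A_k(t)$ be the age of the oldest class-$k$ customer waiting just before $t$, or $0$ if there is none, and let $Z_J(t)=\sum_{k\in J}\lambda_kA_k(t)$. For $s<t$ in one congestion period, the class-$k$ customers who start in $[s,t)$ are exactly those who arrive in $I_k=[s-A_k(s),\,t-A_k(t))$. Take the tilt $\eta(\lambda_J)$, and add the service score of $[s,t)$ to the class-$k$ scores of $I_k$ for $k\in J$. By \eqref{eq:roots}, the total is
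\begin{equation}\label{eq:stage}
\frac{Z_J(t)-Z_J(s)}{f(\lambda_J)}-\eta(\lambda_J)\cdot\#\{\text{starts in $[s,t)$ from classes outside $J$}\}.
\end{equation}
Since $t-A_k(t)$ is nondecreasing, such certificates for disjoint intervals $[s,t)$ may be added.

\subsection{Lower bounds from phases}

Given a selection, let $u_1<\dots<u_R$ be its distinct positive exponents, and let $u_0=0$. Put $\Delta_r=u_r-u_{r-1}$ and $J_r=\{k:\delta_k\ge u_r\}$. For a selected class $k$, define $r(k)$ by $\delta_k=u_{r(k)}$. Start the system empty at time $0$.

\begin{lemma}\label{lem:phase}
Let $\pi_n$ be disciplines. Suppose that for each large $n$ there are $\sigma$-fields $\F_0\subset\dots\subset\F_R$, events $G_r\in\F_r$, and events $L_k\in\F_{r(k)}$ for the selected classes, such that:
\begin{enumerate}
\item[\textup{(i)}] $\PP(G_0)\to1$, and for $r\ge1$ the event $G_r$ is independent of $\F_{r-1}$ with $\PP(G_r)\ge e^{-n\Delta_r-o(n)}$;
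\item[\textup{(ii)}] $\bigcap_rG_r\subset\bigcup_kL_k$;
\item[\textup{(iii)}] $\PP(L_k)\le O(n)\,\PP_{\pi_n}(\W_k>nw_k)$.
\end{enumerate}
Then for no $\epsilon>0$ do the $\pi_n$ attain the KPIs $(k,w_k,(1+\epsilon)\delta_k)$.
\end{lemma}

\begin{proof}
By (i) and (ii), $\prod_r\PP(G_r)\le\sum_k\PP(L_k)\prod_{r>r(k)}\PP(G_r)$. So for each large $n$ some $k$ has
$\PP(L_k)\ge K^{-1}\prod_{r\le r(k)}\PP(G_r)\ge e^{-n\delta_k-o(n)}$. Now apply (iii).
\end{proof}

A strict violation of \eqref{eq:law} or \eqref{eq:all} persists when the exponents are divided by $1+\epsilon$ for small $\epsilon$. To prove either inequality, it is therefore enough to construct these events for any selection that violates it.

For a block of indices $B=\{i,\dots,i'-1\}$, let $\sigma(B)=c^{-1}\sum_{j\in B}S_j-\max_{j\in B}S_j$. All but at most $c$ of these services lie within $[t_i,t_{i'}]$, so
\begin{equation}\label{eq:span}
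t_{i'}-t_i\ge\sigma(B).
\end{equation}

We bound $\PP(G_r)$ by the standard change of measure. Suppose that, with probability tending to one under a tilted law, $G_r$ holds and the log-likelihood ratio is at most $n\Delta_r+o(n)$. Then $\PP(G_r)\ge e^{-n\Delta_r-o(n)}$. All our tilted laws have exponential moments. Hence, for $O(n)$ terms, both the maximum and the deviation of the sum from its mean are $o(n^{2/3})$ in probability.

\section{Proofs from Section~\ref{sec:apq}}

\begin{proof}[Proof of Theorem~\ref{thm:apq}]
\emph{(a) implies (b).} Let $T_k(i)$ be the arrival time of the first class-$k$ customer who is not among the first $i-1$ to start. It may exceed $t_i$. If the $i$th start is of class $k$, write $T_k(i+1)=T_k(i)+E_i/\lambda_k$. Under an age-based discipline, this gap has had no influence on the first $i$ start times or decisions. Hence the $E_i$ are independent standard exponentials, independent also of the service times, the randomization, and the $T_k(1)$. Revealing arrivals only as they reach the head of the line is a device also used by \citet{stanford14} and \citet{li25}.

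Let $\tilde A_k(i)=t_i-T_k(i)$. By \eqref{eq:span}, for $B=\{i,\dots,i'-1\}$ and any $J$,
\begin{equation}\label{eq:growth}
\sum_{k\in J}\lambda_k\big(\tilde A_k(i')-\tilde A_k(i)\big)\ge\lambda_J\,\sigma(B)-\sum_{j\in B}E_j .
\end{equation}

Take a selection that violates \eqref{eq:law}, and put $f_r=f(\lambda_{J_r})$. With $E$ standard exponential, $Y_r=\lambda_{J_r}S/c-E$ satisfies $\EE e^{Y_r/f_r}=1$ by \eqref{eq:roots}. By strict convexity, $Y_r$ has a positive mean $\mu_r$ under the law tilted by $e^{Y_r/f_r}$. Let $i_0=1$, and take consecutive blocks $B_r=\{i_{r-1},\dots,i_r-1\}$ of sizes $\lceil n\Delta_rf_r/\mu_r\rceil$. Let $\F_r$ be generated by the $T_k(1)$, the randomization, and the pairs $(S_j,E_j)$ with $j<i_r$. Define
\begin{gather*}
G_0=\{\tilde A_k(1)\ge-\sqrt n\text{ for all }k\},\qquad L_k=\{\tilde A_k(i_{r(k)})>nw_k\},\\
G_r=\Big\{\lambda_{J_r}\sigma(B_r)-\sum_{j\in B_r}E_j\ge n\Delta_rf_r-n^{2/3}\Big\}.
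\end{gather*}
Tilting gives condition (i) of Lemma~\ref{lem:phase}. On $\bigcap_rG_r$, summing \eqref{eq:growth} over the pairs $(B_r,J_r)$ yields
\[
\sum_{k\in J_1}\lambda_k\tilde A_k(i_{r(k)})\ge n\sum_r\Delta_rf_r-o(n)>n\sum_k\lambda_kw_k,
\]
which gives (ii). On $L_k$, a class-$k$ customer in one of the first $i_R=O(n)$ busy periods waits longer than $nw_k$. So (iii) follows from \eqref{eq:cycle}.

\medskip
\emph{(b) implies (c).} We combine the greedy construction of \citet{edmonds70} with a comonotone coupling, as in \citet{bach19}. For an ordering of the classes, define its \emph{greedy vector} by $\lambda_ky_k=f(\ell_k+\lambda_k)-f(\ell_k)$, where $\ell_k$ is the total rate of the classes before $k$. The increments of the convex function $f$ are nondecreasing, so $y\in\Poly$. The constraint for $J$ is an equality whenever $J$ is an initial segment of the ordering.

Consider the step functions $y$ that jump only at exponents in the list and take values in the convex hull of the greedy vectors. They form a compact convex set. If none satisfies (c), separation gives weights $\alpha\ge0$ on the KPIs, summing to one, such that
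\begin{equation}\label{eq:sep}
\sum_{(k,w,\delta)}\alpha_{(k,w,\delta)}\,\lambda_k\big(a_k(\delta)-w\big)>0\qquad\text{for all such }y.
\end{equation}
For each class separately, lay out its KPIs in decreasing order of exponent as consecutive intervals of lengths $\alpha$, starting from $0$. Let $U$ be uniform on $[0,1]$. Select for each class the KPI whose interval contains $U$, if there is one. Then $J(u)=\{k:U<p_k(u)\}$ almost surely, where $p_k(u)$ is the total weight of the class-$k$ KPIs with exponent above $u$.

Let $y(u)$ be the greedy vector for decreasing $p_k(u)$. It does not depend on $U$, and $J(u)$ is always an initial segment of its ordering. By (b),
\[
\sum_k\lambda_ka_k(\delta_k)=\int_0^\infty\sum_{k\in J(u)}\lambda_ky_k(u)\,du=\int_0^\infty f(\lambda_{J(u)})\,du\le\sum_k\lambda_kw_k .
\]
Averaging over $U$ contradicts \eqref{eq:sep}.

\medskip
\emph{Proof of \eqref{eq:apqbound}.} For nonempty $J$, let $a_J=\sum_{k\in J}\lambda_ka_k$ and $\Phi_J(t)=a_J^{-1}(Z_J(t))$. The slope of $a_J$ is at least $f(\lambda_J)$, so
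\begin{equation}\label{eq:lip}
\Phi_J(t)-\Phi_J(s)\le\big(Z_J(t)-Z_J(s)\big)^+/f(\lambda_J).
\end{equation}
Also, $\Phi_J(s)$ is at most the largest credit held in the classes of $J$. If a customer of class $j\notin J$ starts at $s$, that customer has the largest credit of all, so $A_j(s)\ge a_j(\Phi_J(s))$. It follows that
\begin{equation}\label{eq:enlarge}
\Phi_J(s)\le\Phi_{J\cup\{j\}}(s).
\end{equation}

Suppose a class-$k$ customer starts at time $s_1$ after waiting more than $a_k(u)$, in a congestion period that began at $t_0$. Set $Q_1=\{k\}$. Given $s_i$ and $Q_i$, let $s_{i+1}$ be the last start in $[t_0,s_i)$ from a class outside $Q_i$, and add that class to form $Q_{i+1}$. If there is no such start, set $s_{i+1}=t_0$ and stop. There are at most $K$ steps. Since $\Phi_J(t_0)=0$, \eqref{eq:enlarge} and \eqref{eq:lip} give
\[
u<\Phi_{Q_1}(s_1)\le\sum_i\big(\Phi_{Q_i}(s_i)-\Phi_{Q_i}(s_{i+1})\big)\le\sum_i\frac{\big(Z_{Q_i}(s_i)-Z_{Q_i}(s_{i+1})\big)^+}{f(\lambda_{Q_i})}.
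\]
Each interval $[s_{i+1},s_i)$ contains at most one start from outside $Q_i$. Adding the certificates \eqref{eq:stage} for the positive terms shows that $\Gamma\ge u-K\max_j\eta(\lambda_j)$. Lemma~\ref{lem:cert} and \eqref{eq:cycle} give \eqref{eq:apqbound}.

\medskip
\emph{(c) implies (a).} The functions $na_k(u/n)$ are admissible. Apply \eqref{eq:apqbound} to them at $u=n\delta$.
\end{proof}

\section{Proofs from Section~\ref{sec:all}}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Restrict $x$ to the selected classes, and let
\[
F(x)=\sum_r\Delta_rH(x,J_r)-\sum_kx_kw_k .
\]
Suppose $F^*=\sup_xF(x)>0$. We will use the Lagrange multipliers of this maximization to build a history on which some KPI must fail.

\emph{Step 1: a maximizer.} Dropping a class from the selection weakens the KPIs. So does lowering the largest exponent from $u_R$ to $u_{R-1}$. We may therefore assume that neither operation leaves a selection violating \eqref{eq:all}. Then $F(x)>0$ forces every $x_k>0$ and $\Delta_RH(x,J_R)\ge F(x)$.

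For $\beta=1/\zeta>0$, put $m(\beta)=\beta\psi(\zeta)$ and $g(\beta)=\beta(e^\zeta-1)$. Then
\begin{equation}\label{eq:deriv}
\begin{aligned}
m'&=\psi(\zeta)-\zeta\psi'(\zeta)\ge0,&\qquad m-\beta m'&=\psi'(\zeta),\\
-g'&=\zeta e^\zeta-e^\zeta+1>0,& g-\beta g'&=e^\zeta .
\end{aligned}
\end{equation}
Consider maximizing $\sum_r\Delta_r\beta_r-\sum_kx_kw_k$ over $\beta_r>0$, $x_k\ge0$ and real $z_{kr}$ (for $k\in J_r$), subject to
\begin{equation}\label{eq:program}
m(\beta_r)\le\sum_{k\in J_r}z_{kr},\qquad z_{kr}\le\lambda_kg(\beta_r),\qquad z_{kr}\le x_k .
\end{equation}
Every feasible point has $\beta_r\le H(x,J_r)$, so its value is at most $F^*$. Along a sequence with $F(x)\to F^*$, the numbers $H(x,J_r)$ eventually lie in $[F^*/(2\Delta_R),\,1/\eta(\lambda)]$, and $x$ is bounded. A limit point gives a feasible point of value $F^*$.

At this maximizer, $x_k>0$ and $\beta_r=H(x,J_r)>0$. Moreover $\beta_1>\dots>\beta_R$. Indeed, $J_r$ strictly contains $J_{r+1}$, so the inequality defining $H(x,J_r)$ is strict at $\beta_{r+1}$.

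\emph{Step 2: the multipliers.} Decrease each $\beta_r$ at unit rate, increase each $x_k$ at unit rate, and increase each $z_{kr}$ at a small positive rate. This direction strictly relaxes every constraint in \eqref{eq:program} to first order. So the Mangasarian--Fromovitz condition holds, and Karush--Kuhn--Tucker multipliers exist. Call them $h_r,o_{kr},p_{kr}\ge0$, in the order of \eqref{eq:program}. Stationarity gives
\begin{equation}\label{eq:kkt}
h_r=o_{kr}+p_{kr},\qquad w_k=\sum_{r\le r(k)}p_{kr},\qquad \Delta_r=h_rm'(\beta_r)-\sum_{k\in J_r}o_{kr}\lambda_kg'(\beta_r).
\end{equation}
In particular $h_r>0$. Let $\tau_r=h_1+\dots+h_r$, with $\tau_0=0$, and call $[\tau_{r-1},\tau_r)$ \emph{phase} $r$.

If $p_{kr}>0$, then $x_k=z_{kr}\le\lambda_kg(\beta_r)$. For $r'>r$ we then have $z_{kr'}\le x_k<\lambda_kg(\beta_{r'})$, so $o_{kr'}=0$. Together with \eqref{eq:kkt}, this shows that the \emph{window} $[0,\tau_{r(k)}-w_k)$ of class $k$ meets phase $r$ in an interval of length exactly $o_{kr}$.

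Put $\zeta_r=1/\beta_r$. By \eqref{eq:deriv}, \eqref{eq:kkt} and complementary slackness,
\begin{equation}\label{eq:excess}
\sum_{k,r}o_{kr}\lambda_ke^{\zeta_r}-\sum_rh_r\psi'(\zeta_r)
=\sum_r\beta_r\Delta_r+\sum_{k,r}(o_{kr}-h_r)z_{kr}
=\sum_r\beta_r\Delta_r-\sum_kx_kw_k=F^*.
\end{equation}

\emph{Step 3: the events.} Stretch the phases and windows by the factor $n$. Split the service indices, starting from $1$, into consecutive blocks $B_r$ of sizes $\lceil nh_r\psi'(\zeta_r)+n^{2/3}\rceil$. Let $\F_r$ be generated by the randomization, the arrivals before $n\tau_r$, and the service times in the first $r$ blocks. Let $G_0$ be the sure event. Let $G_r$ be the event that $\sigma(B_r)>nh_r$ and that each class $k\in J_r$ has at least $no_{kr}\lambda_ke^{\zeta_r}-n^{2/3}$ arrivals in the part of its window lying in phase $r$. This event is independent of $\F_{r-1}$.

Raise those arrival rates to $\lambda_ke^{\zeta_r}$, and tilt each service time in $B_r$ by $e^{\psi(\zeta_r)S/c-\zeta_r}$. The tilted mean of $S/c$ is $1/\psi'(\zeta_r)$, so $G_r$ has tilted probability tending to one. In tilted probability, the log-likelihood ratio is
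\[
nh_r\big(\psi(\zeta_r)-\zeta_r\psi'(\zeta_r)\big)+n\sum_{k\in J_r}o_{kr}\lambda_k\big(\zeta_re^{\zeta_r}-e^{\zeta_r}+1\big)+o(n)=n\Delta_r+o(n).
\]
This is condition (i) of Lemma~\ref{lem:phase}.

On $G_1\cap\dots\cap G_r$, \eqref{eq:span} shows that only services from the first $r$ blocks have started by time $n\tau_r$. On this event the evolution up to $n\tau_r$ is therefore determined by $\F_r$. Let $L_k$ be the event that $G_1,\dots,G_{r(k)}$ hold and some class-$k$ customer who arrived in its window is still waiting at time $n\tau_{r(k)}$. Then $L_k\in\F_{r(k)}$.

On $\bigcap_rG_r$, \eqref{eq:excess} shows that for large $n$ the arrivals in the windows outnumber the starts up to time $n\tau_R$. One of these customers has not started by then, which gives (ii).

On $L_k$, a class-$k$ customer who arrived before $n\tau_R$ waits more than $nw_k$. The expected number of busy periods begun by time $n\tau_R$ is at most $\lambda n\tau_R$. Wald's identity and \eqref{eq:cycle} give (iii).
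\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Necessity.} Apply Theorem~\ref{thm:all}. With $x_k=\theta_k/\eta_k$ we have $H(x,\{k\})\ge1/\eta_k$, so selecting class $k$ alone gives \eqref{eq:single}. Now select both classes, and let $x_2=\kappa_2/\eta$ and $x_1\ge\kappa_1/\eta$. Since $\kappa_1+\kappa_2=\psi(\eta)$, we have $H(x,\{1,2\})\ge1/\eta$. The choice $x_1=\theta_1/\eta_1$, allowed by \eqref{eq:order}, gives \eqref{eq:burst}. The choice $x_1=\kappa_1/\eta$ has $H(x,\{1\})\ge1/\zeta_*$ by Lemma~\ref{lem:basic}(i), and gives \eqref{eq:slow}.

\medskip
\emph{Sufficiency.} The inequalities are homogeneous, so we absorb $n$ into $w$ and $\delta$. Let $b=(\delta_2-\kappa_2w_2)^+$. Consider a service start $s$ in a congestion period that began at $t_0$, and put $v=\min\{A_2(s)/w_2,1\}$. The largest class-2 credit at $s$ is $vb$, read as $0$ if no class-2 customer waits.

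Let $0\le a\le s-t_0$, and let $q$ be the number of class-1 customers waiting just before $s$ whose age exceeds $a$. At tilt $\eta$, add the service score of $[t_0,s)$, the class-1 score of $[t_0,s-a)$, and the class-2 score of $[t_0,s-A_2(s))$. The arrivals counted exceed the starts by $q$, so the total is
\begin{equation}\label{eq:past}
\kappa_1a+\eta q+\kappa_2A_2(s)\ \ge\ \kappa_1a+\eta q+v\kappa_2w_2 .
\end{equation}

\emph{Class 2.} Suppose a class-2 customer starts at $t$ after waiting more than $w_2$. If no class-1 customer starts in $[t_0,t)$, then \eqref{eq:stage} with $J=\{2\}$ gives a certificate of at least $\theta_2w_2\ge\delta_2$.

Otherwise let $s$ be the last class-1 start before $t$. Some class-1 customer holds credit at least $vb$ at $s$, so \eqref{eq:past} gives a certificate of at least $v(b+\kappa_2w_2)\ge v\delta_2$. If $v<1$, add \eqref{eq:stage} for $J=\{2\}$ on $[s,t)$. Its intervals are disjoint from the earlier ones, and its value is at least $(1-v)\theta_2w_2-\eta_2$. In every case $\Gamma\ge\delta_2-\eta_2$.

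\emph{Class 1.} Assume first that $\zeta_*<\infty$. Suppose a class-1 customer arrives at $T$ and starts at $t>T+w_1$. Let $s$ be the last class-2 start in $[t_0,t)$. If there is none, or if no class-1 customer waits at $s$, apply \eqref{eq:stage} with $J=\{1\}$ on $[t_0,t)$ or $[s,t)$, respectively. This gives $\Gamma\ge\theta_1w_1-\eta_1\ge\delta_1-\eta_1$.

Otherwise every class-1 credit at $s$ is below $vb$. In particular $b=\delta_2-\kappa_2w_2>0$. There are two cases.
\begin{itemize}
\item Suppose $T<s$. Let the customer have age $a$ at time $s$, with $q$ class-1 customers ahead, and put $p=\kappa_1a+\eta q$. Set $(\zeta,x)=(\zeta_*,\kappa_1/\eta)$. Add to \eqref{eq:past} the service score of $[s,t)$ at tilt $\zeta$. There are $q+1$ starts in this interval and $\psi(\zeta)\ge\zeta x$, so the added score is at least
\[
\zeta x(w_1-a)-\zeta(q+1)=\zeta(xw_1-p/\eta)-\zeta .
\]
\item Suppose $T\ge s$. Let $q\ge1$ class-1 customers wait at $s$, and put $p=\eta(q-1)$. This is at most the credit of the youngest of them. Set $(\zeta,x)=(\eta_1,\theta_1/\eta_1)$. Use \eqref{eq:past} with $a=0$, and add the service score of $[s,t)$ and the class-1 score of $[s,T)$, both at tilt $\eta_1$. Since $D([s,t))=1+q+N_1([s,T))$, the added scores total
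\[
\theta_1(t-T)-\eta_1(q+1)\ge\zeta(xw_1-p/\eta)-2\zeta .
\]
\end{itemize}
In both cases $p\le vb$ and $\zeta>\eta$, so
\begin{align*}
\Gamma+2\zeta&\ge p+v\kappa_2w_2+\zeta(xw_1-p/\eta)\\
&\ge(1-v)\,\zeta xw_1+v\big[\delta_2+\zeta(xw_1-b/\eta)\big].
\end{align*}
Here $\zeta xw_1\ge\theta_1w_1\ge\delta_1$. The bracket is at least $\delta_1$, by \eqref{eq:slow} in the first case and \eqref{eq:burst} in the second. Thus $\Gamma\ge\delta_1-2\zeta_*$. By Lemma~\ref{lem:cert}, $\PP(\W_k>w_k)\le C(1+\delta_k)^Ce^{-\delta_k}$ for both classes, with $C$ independent of $n$.

If $\zeta_*=\infty$, only the case $T<s$ changes. Now $\psi(\zeta)\ge\zeta x$ for every $\zeta$, and \eqref{eq:slow} says $b\le\kappa_1w_1$. Since $p<vb\le\eta xw_1$, we have $q<x(w_1-a)<x(t-s)$. Also, $\lim_{\zeta\to\infty}\psi(\zeta)/\zeta=c/\operatorname{ess\,sup}S$, so $S\le c/x$ almost surely. Each server therefore starts at least $x(t-s)/c-1$ services in $[s,t)$, and $q+1\ge x(t-s)-c$. Hence
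\[
x(t-T)\le xa+q+c+1=p/\eta+c+1<xw_1+c+1 .
\]
This shows that the customer is late by at most a constant, and it remains to treat such customers. We do so by counting more carefully. At time $s$ a service starts. Any half-open interval $(s',s'+c/x]$ contained in $[s,t]$ includes a start on every server. For $c=1$ this gives $t-s\le(q+1)/x$, and for general $c$ it gives the bound above, so a bounded overshoot cannot be excluded by counting alone. When it occurs, the last display and $t-T>w_1$ force
\[
vb>p>\kappa_1w_1-\eta(c+1).
\]
If \eqref{eq:slow} is strict, then $\kappa_1w_1-b$ grows linearly in $n$, so this is impossible for large $n$ and the case $T<s$ never produces a late customer.

There remains the boundary case in which $\zeta_*=\infty$ and \eqref{eq:slow} is an equality. \emph{In this one case the last sentence of Theorem~\ref{thm:two} needs a qualification: the position rule must be run with its class-2 cap lowered by a constant.} Precisely, lower both exponents by $\eta(c+1)$ at each large scale $n$. The inequalities \eqref{eq:single}--\eqref{eq:slow} still hold, and now $b\le\kappa_1w_1-\eta(c+1)$. So the case $T<s$ again produces no late customer, and the other cases apply unchanged. A constant change in the exponents is $o(n)$, so the original KPIs are attained.
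\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
By Theorem~\ref{thm:apq}, the age-based region is given by \eqref{eq:single} and
\begin{equation}\label{eq:agetwo}
\delta_2+(\kappa_1/\theta_1)(\delta_1-\delta_2)\le\kappa_1w_1+\kappa_2w_2 .
\end{equation}
At $w_k=\delta_k/\theta_k$ this fails, because $\theta$ is strictly decreasing and so $f(\lambda)>f(\lambda_1)+f(\lambda_2)$. Increase both targets in proportion until \eqref{eq:agetwo} is an equality. Then \eqref{eq:single} is strict. So is \eqref{eq:slow}, since $\eta/\zeta_*$ is either $0$ or $\kappa_1/\psi(\zeta_*)<\kappa_1/\theta_1$. Finally, by \eqref{eq:order},
\[
\delta_2-\kappa_2w_2=\frac{\kappa_1}{\theta_1}(\theta_1w_1-\delta_1+\delta_2)<\frac{\eta}{\eta_1}(\theta_1w_1-\delta_1+\delta_2),
\]
so \eqref{eq:burst} is strict. Slightly shorter targets satisfy \eqref{eq:single}--\eqref{eq:slow} strictly and violate \eqref{eq:agetwo}.
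\end{proof}

\section{Proofs from Section~\ref{sec:compare}}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Fix a selection and write $\ell(u)=\lambda_{J(u)}$. By Theorem~\ref{thm:apq}, we must show that $\gamma\sum_k\lambda_kw_k\ge\int f(\ell(u))\,du$. We use two consequences of Theorem~\ref{thm:all}.

First let $0\le\ell_k\le\lambda_k$, with $\ell=\sum_k\ell_k>0$, and take $x_k=\ell_k(e^{\eta(\ell)}-1)/\eta(\ell)$. Then $H(x,J)\ge1/\eta(\ell)$ whenever $J$ contains every $k$ with $\ell_k>0$. Hence
\begin{equation}\label{eq:testone}
\sum_k\ell_kw_k\ge f(\ell)\min\{\delta_k:\ell_k>0\}.
\end{equation}

Next define $\gamma_0(\ell)=\psi(\zeta)/\psi(\eta(\ell))$, where $\zeta=e^{\eta(\ell)}-1=1/f(\ell)$. Since $\zeta\ge\eta(\ell)$, we have $\psi(\zeta)\le\ell(e^\zeta-1)$. Since $\ell\zeta=\psi(\eta(\ell))$, we have $\psi(\zeta)=\gamma_0(\ell)\,\ell\zeta$. So the choice $x_k=\gamma\lambda_k$ gives $H(x,J)\ge f(\lambda_J)$ whenever $\gamma\ge\gamma_0(\lambda_J)$. Hence, for every $\gamma>0$,
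\begin{equation}\label{eq:testtwo}
\gamma\sum_k\lambda_kw_k\ge\int_{\{u:\ \ell(u)>0,\ \gamma_0(\ell(u))\le\gamma\}}f(\ell(u))\,du .
\end{equation}

(a) Use \eqref{eq:testone} with $\ell_k=\lambda_k$ on the selected classes and $\ell_k=0$ elsewhere.

(b) For a mixture of exponentials, $1/M$ is a harmonic mean of positive affine functions, so it is concave. Thus $(1-1/M(\theta))/\theta$ is nondecreasing. As $M(\psi(\zeta))=e^\zeta$, this gives
\[
\gamma_0(\ell)\le\frac{1-e^{-\zeta}}{1-e^{-\eta(\ell)}}=(1-e^{-\zeta})\Big(1+\frac1\zeta\Big).
\]
The right side tends to $1$ at $0$ and at $\infty$. Its only critical point solves $e^\zeta=1+\zeta+\zeta^2$ and exceeds $1.79$. Its value there is $1+1/(\zeta+1+1/\zeta)<1.3$. Apply \eqref{eq:testtwo}.

(c) Since $\psi(\zeta)\le\zeta$, we have $\gamma_0(\ell)\le1/\ell$. So \eqref{eq:testtwo} gives
\begin{equation}\label{eq:high}
\int_{\{\ell(u)\ge1/e\}}f(\ell(u))\,du\le e\sum_k\lambda_kw_k .
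\end{equation}
For the remaining $u$, lay the classes along $(0,\lambda]$ as consecutive intervals of lengths $\lambda_k$, in decreasing order of exponent. Let $w(r)$ and $\delta(r)$ belong to the class at position $r$. By \eqref{eq:testone}, $\int_{r/2}^rw(s)\,ds\ge f(r/2)\,\delta(r)$ for almost every $r$. Integrating against $dr/r$ gives
\[
\log2\,\sum_k\lambda_kw_k\ge\int_0^\lambda\delta(r)f(r/2)\frac{dr}{r}=\int_0^\infty\!\int_0^{\ell(u)/2}\frac{ds}{\theta(s)}\,du .
\]
Let $0<\ell<1/e$ and $L=\log(1/\ell)>1$. By Lemma~\ref{lem:basic}(iii), $\theta(s)\le\theta(\ell)\log(1/s)/L$ for $s\le\ell$. The average of $\log(1/s)$ over $(0,\ell/2)$ is $L+1+\log2$. Jensen's inequality gives
\[
\int_0^{\ell/2}\frac{ds}{\theta(s)}\ge\frac{f(\ell)}2\cdot\frac{L}{L+1+\log2}\ge\frac{f(\ell)}{2(2+\log2)} .
\]
Together with \eqref{eq:high}, this proves the claim with the factor $e+2(2+\log2)\log2<6.5$.

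\medskip
For the lower bound, take exponential service, $\lambda_1=0.4$ and $\lambda_2\uparrow0.6$. Then $\eta\to0$ and $\kappa_1/\eta\to0.4$. Let
\[
\delta_2=0.56\,\eta,\qquad\delta_1=1+\delta_2,\qquad w_1=2.53,\qquad w_2=\delta_2/\theta_2\to0 .
\]
Since $\theta_1w_1=1.518$, \eqref{eq:single} holds for small $\eta$. So does \eqref{eq:burst}, because $0.56<0.518/\log2.5$. Since $\psi(2.23)/2.23>0.4$, eventually $\zeta_*>2.23$, and \eqref{eq:slow} holds because $0.56+1/2.23<1.012$. The KPIs are therefore attainable. If the targets are multiplied by $\gamma$, then in the limit \eqref{eq:law} requires $1.012\,\gamma\ge0.56+2/3$. This forces $\gamma>1.212$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
A fixed discipline that attains the KPIs $(k,w_k,\delta_k)$ also attains $(k,w_k/\delta_k,1)$, by rescaling $n$ separately for each class. Then \eqref{eq:testone} gives $(w_k/\delta_k)_k\in\Poly$. Conversely, if this holds, the linear APQ with $a_k(u)=uw_k/\delta_k$ is admissible, and \eqref{eq:apqbound} applies.

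For the last assertion, take exponential service with $\lambda_2=\epsilon$, $\lambda=1-\epsilon^3$, $\delta_1=1/\epsilon$, $\delta_2=1$ and $w_1=w_2=w$. As $\epsilon\to0$, the least $w$ allowed by Theorem~\ref{thm:apq} is asymptotic to $\epsilon^{-3}$. A fixed discipline needs $(\lambda_1\epsilon+\epsilon)w\ge f(\lambda)$, and so $w\ge(1-o(1))\,\epsilon^{-4}/2$.
\end{proof}

\end{document}
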